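# Deep RNN Gradients Follow the KPZ Equation at Depth Width Squared

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a deep recurrent network is a sum over exponentially many paths in the grid of time and depth. Existing theories bound this sum from above, or describe it at infinite width on a fixed grid. We determine its law when the width $n$, the depth $L$ and the sequence length grow together. Our networks have random orthogonal weights, shared across time, and independent gates. This class contains linear recurrences with dropout and a family of nonlinear networks with periodic activations. Feed-forward gradients become random at depth of order $n$. We prove that the norm of the recurrent gradient remains deterministic, to leading order, for all $L\ll n^2$. At $L\approx\tau n^2$ its square converges, as a field over time and depth, to the solution of a stochastic heat equation with explicit coefficients. Its logarithm is the Kardar–Parisi–Zhang (KPZ) height plus an independent Gaussian term, which vanishes exactly when the gates are centered. We obtain matching upper and lower bounds on the gradient up to depth $n^2$, the limit law of a parameter update, and Tracy–Widom fluctuations for centered gates. We also show that, as $\tau$ grows, no choice of the time and depth radii keeps the gradient in a fixed range.

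## I. Introduction

Exploding and vanishing gradients are best understood in networks that are deep in one direction only. In feed-forward networks (FFN) of width $n$, Hanin and Nica [2] proved that the squared gradient is asymptotically log-normal, with log-variance proportional to $L/n$. The same ratio governs residual networks [3] and the finite-width edge of chaos [4]. In a single linear recurrent layer with Gaussian weights, infinite-width predictions fail after about $\sqrt n$ steps [5, 6]. Mean-field theory [7, 8] covers general architectures, but sends the width to infinity with time and depth fixed.

Herranz-Celotti and Rouat [1] pointed out that deep recurrent networks ($d$-RNN) pose a different problem. Their gradient is a sum of binomially many matrix products, one for each path in a grid. From the triangle inequality they obtained an upper bound, and they proposed a Local Stability Condition that gives each transition derivative radius $1/2$. They also showed that this method cannot give a lower bound for general matrices. This leaves open how large the gradient really is, and up to what depth a condition on the radii can control it.

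We answer both questions for networks with orthogonal weights and independent gates, by treating the sum over paths as a directed polymer. Polymers with weak, independent, positive weights converge to the stochastic heat equation [9], whose one-point law is known [10]. Signed path sums have been studied in physics [11], as have solvable polymers with independent positive definite matrix weights [12]. Reference [2] relates FFNs to polymers on the complete graph. None of these results applies to a $d$-RNN. Its weights do not commute, its paths cancel, and each matrix is reused at every time step, up to order $n^2$ times. We use the martingale approach of Bertini and Giacomin [13]. The new work is to control the correlations between different times that this reuse creates.

The contributions are the following:

- We find the limit law of the gradient when time and depth are of order $n^2$, and show that it is deterministic below that scale, Sec. II-C;
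- We prove that the whole gradient field converges to a stochastic heat equation, and we find the law of a parameter update, Sec. II-C;
- We give lower bounds that match the upper bounds up to constants, Sec. III-A;
- We identify the fluctuations for large $L/n^2$ and show that no choice of radii removes them, Sec. III-B.

## II. How deep can a deep RNN be before its gradient becomes random?

### A. Deep RNN and Notation

With the causal indices of [1], for $1\le t\le T$ and $1\le l\le L$, let

$$
h_{t,l}=\phi_{t,l}(y_{t,l}),\qquad
y_{t,l}=\rho_{time}W_lh_{t-1,l}+\rho_{depth}U_lh_{t-1,l-1}+E_lx_t+\theta_l .
\tag{1}
$$

Here $h_{t,l}\in\mathbb R^n$, the states with $t=0$ or $l=0$ are fixed, $x_t$ is the input, $\theta_l$ is a fixed bias, and $\phi_{t,l}$ acts coordinatewise. The output is $o=\langle c,h_{T,L}\rangle$. The *gates* are the diagonal entries of $D_{t,l}=\operatorname{diag}\phi_{t,l}'(y_{t,l})$.

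**Assumption.** The matrices $W_l,U_l$ are independent and Haar distributed on $O(n)$, and $c$ is an independent uniform unit vector. The gates are independent of these, and are i.i.d. copies of a fixed bounded, non-constant variable $D$ with $\mathbb ED^2=1$.

We write $\mu=\mathbb ED$, $\sigma^2=1-\mu^2>0$ and $m_4=\mathbb ED^4$. The transition derivatives are $\rho_{time}D_{t,l}W_l$ and $\rho_{depth}D_{t,l}U_l$. The positive numbers $\rho_{time},\rho_{depth}$ are their root-mean-square singular values, and play the role of the radii in [1].

The gradient that has made $\Delta t$ recurrent steps and $\Delta l$ steps in depth is

$$\delta[\Delta t,\Delta l]=\partial o/\partial y_{T-\Delta t-\Delta l,\;L-\Delta l}.$$

It is a sum over $\binom{\Delta t+\Delta l}{\Delta l}$ paths. We use $|\cdot|$ for the Euclidean norm and $\Rightarrow$ for convergence in law.

### B. Networks that satisfy the assumption exactly

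**Linear recurrences with dropout.** Let $\phi_{t,l}$ multiply each coordinate by a fresh Bernoulli($\pi$) variable divided by $\sqrt\pi$, with $0<\pi<1$. Then $\mu=\sqrt\pi$ and $m_4=1/\pi$.

**Activations with a periodic derivative.** Let $\phi'$ be bounded, periodic and non-constant, with mean square one over a period. Examples are multiples of $\sin y$, $\cos y$ and $y+\sin^2y$. Feed distinct one-hot tokens $x_t$ to every layer, using input skip connections as in [14]. Draw the entries of the embeddings $E_l$ independently and uniformly over one period.

Given the other weights and all earlier time steps, $y_{t,l}$ is a known vector plus a fresh column of $E_l$. It is therefore uniform modulo the period, and the Assumption holds. These networks are nonlinear and involve no injected noise.

### C. The limit law

For a ratio $\alpha>0$ of time to depth, put

$$a^2=\frac{\alpha}{1+\alpha},\qquad b^2=\frac1{1+\alpha},\qquad r=a^2\mu^2,\qquad \bar r=b^2\mu^2,$$

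with $a,b>0$. Note that $r+\bar r+\sigma^2=1$. Define

$$
\nu=\alpha(1+\alpha),\qquad
\beta^2=3(m_4-1)(1+\alpha)^2+4\alpha,\qquad
\gamma=\frac{2r^2}{(1+r)\sigma^2},
$$

$$
\kappa^2=4\sum_{k\ge1}r^kC_k,\qquad
C_k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(1-r^2-\bar r^2)\cos k\varphi}{|1-re^{i\varphi}|^2-\bar r^2}\,d\varphi .
\tag{2}
$$

If $\mu=0$ then $\gamma=\kappa=0$. If $\mu\neq0$, the $C_k$ are the Fourier coefficients of a positive multiple of a Poisson kernel, and $\kappa>0$.

Let $\xi$ be space-time white noise and $B$ an independent Brownian motion. Our limit is the solution of the Itô equation

$$
\partial_\tau\mathcal Z=\tfrac\nu2\,\partial_x^2\mathcal Z+\gamma\mathcal Z+\beta\mathcal Z\xi+\kappa\mathcal Z\dot B,
\tag{3}
$$

started from a unit mass at $x=0$. Let $\mathcal Z_0$ be the standard case $\nu=\beta=1$, $\gamma=\kappa=0$, whose logarithm is the narrow-wedge solution of the KPZ equation. Put $\mathcal F(s)=\log(\sqrt{2\pi s}\,\mathcal Z_0(s,0))$ and $\mathcal F(0)=0$. The law of $\mathcal F(s)$ is given by an explicit formula in [10].

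We prove the following two theorems in Apps. A–D.

**Theorem 1 (Law of the gradient).** *Let $n\to\infty$ with $\Delta l\ge1$, $\Delta l/n^2\to\tau\in[0,\infty)$ and $\Delta t/\Delta l\to\alpha\in(0,\infty)$. For any radii, possibly depending on $n$, the ratio*

$$
R=\frac{|\delta[\Delta t,\Delta l]|^2}{\binom{\Delta t+\Delta l}{\Delta l}\,\rho_{time}^{2\Delta t}\,\rho_{depth}^{2\Delta l}}
$$

*satisfies*

$$
\log R\ \Rightarrow\ \mathcal R_\tau:=\mathcal F(\beta^4\tau/\nu)+\kappa B_\tau+(\gamma-\kappa^2/2)\tau ,
$$

*with $\mathcal F$ and $B$ independent. In particular, $R\to1$ in probability if $\Delta l=o(n^2)$.*

**Theorem 2 (Gradient field and parameter update).** *Fix $\rho_{time}\in(0,1)$ and let $\rho_{depth}$ be arbitrary, possibly depending on $n$. Put*

$$\alpha=\frac{\rho_{time}^2}{1-\rho_{time}^2},\qquad \Gamma=\frac{\rho_{depth}^2}{1-\rho_{time}^2}.$$

*(a) Regard $n(1-\rho_{time}^2)\Gamma^{-\Delta l}|\delta[\Delta t,\Delta l]|^2$, linearly interpolated, as a function of $\tau=\Delta l/n^2$ and $x=(\Delta t-\alpha\Delta l)/n$. As $n\to\infty$ it converges in law to $\mathcal Z$, uniformly on every compact subset of $(0,\infty)\times\mathbb R$ that the grid covers.*

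*(b) If $n,L\to\infty$ with $L/n^2\to\tau\in[0,\infty)$ and $\liminf T/L>1+\alpha$, then*

$$
(1-\rho_{time}^2)\,\Gamma^{1-L}\,\Big|\frac{\partial o}{\partial\theta_1}\Big|^2\ \Rightarrow\ \int_{\mathbb R}\mathcal Z(\tau,x)\,dx ,
$$

*where the right side is $1$ for $\tau=0$.*

The scale $n^2$ has a short heuristic explanation. Each site of the grid perturbs the squared gradient with relative variance of order $1/n$. After $l$ layers the gradient is spread over about $\sqrt l$ time steps, so a layer adds relative variance $1/(n\sqrt l)$. The total is $\sqrt L/n$, against $L/n$ along the single path of an FFN.

This reasoning needs different time steps to behave almost independently, although they use the same matrices. The proof shows that the gates damp correlations between distinct times by a factor

$$\chi=\frac{\bar r}{1-r}=1-\frac{\sigma^2}{1-r}<1$$

per layer. The correlations that survive are individually of order $n^{-1/2}$. Together they produce $\gamma$ and $\kappa$.

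## III. Results

### A. Gradients are bounded from both sides up to depth $n^2$

**Corollary 1.** *For $\tau_0,\varepsilon>0$ and a compact $I\subset(0,\infty)$, there is $C$ such that, for all large $n$,*

$$\mathbb P(1/C\le R\le C)\ge1-\varepsilon\qquad\text{whenever } 1\le\Delta l\le\tau_0n^2,\ \ \Delta t/\Delta l\in I.$$

*In the setting of Theorem 2(b), $|\partial o/\partial\theta_1|$ is bounded away from $0$ and $\infty$ in probability if and only if $\rho_{time}^2+\rho_{depth}^2=1+O(1/L)$.*

This supplies the lower bound sought in [1], with no positivity condition on the matrices. The sum of squares is what the usual mean-field variance recursion predicts. The point here is that this prediction stays accurate up to constants, for a single network, at depths far beyond its width. With both radii equal to $1/2$, the squared update of $\theta_1$ is of order $3^{-L}$.

### B. For large $L/n^2$ no choice of radii stabilizes the gradient

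**Corollary 2.** *Let $\lambda_*=\beta^4/(24\nu)+\kappa^2/2-\gamma$. As $\tau\to\infty$,*

$$
\frac{\mathcal R_\tau+\lambda_*\tau}{(\beta^4\tau/2\nu)^{1/3}}\Rightarrow\mathrm{TW}_{\rm GUE}\quad\text{if }\mu=0,
\qquad
\frac{\mathcal R_\tau+\lambda_*\tau}{\kappa\sqrt\tau}\Rightarrow\mathcal N(0,1)\quad\text{if }\mu\ne0,
$$

*where $\mathrm{TW}_{\rm GUE}$ is the Tracy–Widom law. Consequently, in the regime of Theorem 1 and for every $C$,*

$$
\lim_{\tau\to\infty}\ \limsup_{n\to\infty}\ \sup_{\rho_{time},\,\rho_{depth}}\mathbb P\big(1/C\le|\delta[\Delta t,\Delta l]|\le C\big)=0 .
$$

For example, the sine network has $\mu=0$ and $m_4=3/2$. On the diagonal $\alpha=1$, its limit is $\mathcal R_\tau=\mathcal F(50\tau)$. For large $\tau$ this is approximately $-\frac{25}{12}\tau+(25\tau)^{1/3}\,\mathrm{TW}_{\rm GUE}$.

## IV. Discussion and Conclusions

The many gradient paths identified in [1] have two effects. They multiply the squared gradient by a binomial coefficient, which the radii can compensate. They also average the finite-width noise, which moves the onset of randomness from depth $n$ to depth $n^2$. At that depth the KPZ equation takes the place that the log-normal law holds for FFNs.

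The theorems concern initialization, orthogonal weights, and time lags comparable to the depth. In Corollary 2, $n$ tends to infinity before $\tau$ does. The gates of standard ReLU, tanh and LSTM networks depend on the weights, and we prove nothing about those networks. Some variation of the gates over time is essential to our argument, since $\chi\to1$ and $\gamma\to\infty$ as $\sigma\to0$.

# Appendix

The known results that we use are stated as (K1)–(K6) in App. E.

## A. Reducing the backward pass to a chain of layers

Backpropagation starts from $\delta_{T,L}=D_{T,L}c$ and reads

$$\delta_{t,l}=D_{t,l}\big(\rho_{time}W_l^\top\delta_{t+1,l}+\rho_{depth}U_{l+1}^\top\delta_{t+1,l+1}\big).$$

Transposes of Haar matrices are Haar, and $c$ is the image of a fixed unit vector under one more Haar matrix. We number the layers from the top, relabel, and extend the grid with independent copies. Then, for any $\alpha>0$,

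$$
\delta[\Delta t,\Delta l]=\frac{\rho_{time}^{\Delta t}\rho_{depth}^{\Delta l}}{a^{\Delta t}b^{\Delta l+1}}\;v_{\Delta t,\Delta l+1},
\qquad
v_{t,l}=D_{t,l}\big(aW_lv_{t-1,l}+bU_lv_{t,l-1}\big).
\tag{4}
$$

Here $v_{0,0}$ is a fixed unit vector, $v_{t,0}=0$ for $t\neq0$, and $v_{t,l}=0$ for $t<0$. Define

$$K_l(t,s)=\langle v_{t,l},v_{s,l}\rangle,\qquad Z_l(t)=K_l(t,t).$$

Let $P_1(k)=b^2a^{2k}$ for $k\ge0$. This probability law has mean $\alpha$ and variance $\nu$. Its convolution powers are $P_l(t)=\binom{t+l-1}{t}a^{2t}b^{2l}$.

**Conventions.** We fix $\tau_0$, consider $l\le\tau_0n^2$, and take $n$ large. The parameter $\alpha$ may depend on $n$ within a compact subset of $(0,\infty)$. We write $\|\cdot\|_p$ for the $L^p$ norm, $p\ge2$. Constants in $\lesssim$ may depend on $p$, $\tau_0$, that compact set and the law of $D$. The letter $\lambda$ denotes a constant in $(a,1)$ that may increase from line to line. For functions on $\mathbb Z$, $\langle f,g\rangle=\sum_tf(t)g(t)$.

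**Flat recurrent matrices.** Let $W$ be Haar and $\omega_k=n^{-1}\operatorname{tr}W^k$. By (K4), (K2) and the invariance of $W$ under conjugation, for $k\ne0$,

$$
\|\omega_k\|_p\lesssim|k|/n,\qquad
\|(W^k)_{ij}\|_p\lesssim|k|n^{-1/2},\qquad
n\,\mathbb E\omega_k\to\mathbf 1_{k\text{ even}}\ \ (k\text{ fixed}).
\tag{5}
$$

Call $W$ *flat* if $|(W^k)_{ij}|\le|k|n^{-1/3}$ for all $k\ne0$ and all $i,j$. Only $|k|\le n^{1/3}$ matters here. By (5) and a union bound, $W$ is flat with probability $1-O(n^{-10})$.

From now on every $W_l$ is conditioned to be flat. This keeps the layers independent and preserves (5). It changes the joint law by $O(n^{-8})$ in total variation, so limits in law are unaffected.

## B. Estimates for one layer

We drop the index $l$. The input is $u_t=v_{t,l-1}$, with Gram matrix $K$ and diagonal $Z$. The output is $v_t$, with Gram matrix $K'$ and diagonal $Z'$. Until Lemma 3 the input is deterministic and square summable. Put

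$$g_t=Uu_t,\qquad w_t=aWv_{t-1}+bg_t,\qquad z_t=(D_t-\mu)w_t,\qquad e_t=z_t+b\mu g_t .$$

Since $v_t=D_tw_t=a\mu Wv_{t-1}+e_t$, we have two expansions:

$$
v_t=\sum_{j\ge0}(a\mu W)^je_{t-j},
\qquad
w_t(i)=b\sum_{k\ge0}a^k\langle x_k,Uu_{t-k}\rangle .
\tag{6}
$$

In the second, $x_0$ is the $i$-th basis vector and $x_k=D_{t-k}W^\top x_{k-1}$.

**Lemma 1 (One chain of recurrent steps).** *The following hold uniformly over fixed flat $W$, with expectations over the gates.*

*(a) For every $\varepsilon>0$ and unit vector $x_0$, $\||x_k|\|_p\le C_{p,\varepsilon}(1+\varepsilon)^k$ for all $k$.*

*(b) If $x_0$ is a basis vector, then $|x_k|\to1$ in $L^p$ for fixed $k$.*

*(c) If $x_0$ is a basis vector, then $\mathbb E|x_k|^2=1$ and $|\mathbb E\langle x_{k+d},x_k\rangle|\le dn^{-1/3}$ for $d\ge1$.*

*Proof.* Let $y_k=W^\top x_{k-1}$. Splitting each gate into its mean and its centered part gives

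$$y_k=\mu^{k-1}W^{-k}x_0+y_k',\qquad y_k'=\sum_{j=1}^{k-1}\mu^{j-1}W^{-j}(D_{t-k+j}-\mu)y_{k-j}.$$

For fixed $k$ all these vectors have bounded norm. By flatness and (K1), each coordinate of $y_k'$ is $O(n^{-1/3})$ in $L^4$. Hence the $\ell^4$ norm $|y_k'|_4$ tends to zero in $L^4$, and, being bounded, in every $L^p$.

Now $|x_k|^2-|x_{k-1}|^2=\langle y_k,(D_{t-k}^2-1)y_k\rangle$. By (K1), applied conditionally on $y_k$, its $L^p$ norm is at most

$$C_p\,\mu^{2k-2}\,|W^{-k}x_0|_4^2+o(1).$$

For a basis vector, flatness gives $|W^{-k}x_0|_4^2\le kn^{-1/3}$, which proves (b).

For any unit vector, summing gives $\||x_k|^2\|_p\le1+C_p/\sigma^2+o(1)$ for each fixed $k$. Choose $k_0$ with $(1+\varepsilon)^{2k_0}>2+C_p/\sigma^2$. Successive blocks of $k_0$ steps use independent gates, so iterating gives (a).

For (c), $\mathbb E|x_k|^2=1$ follows from $\mathbb ED^2=1$. Moreover $\mathbb E\langle x_{k+d},x_k\rangle=\mu^dA_k$, where $A_k=\mathbb E\langle x_k,W^dx_k\rangle$ satisfies

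$$A_k=\mu^2A_{k-1}+\sigma^2\sum_i(W^d)_{ii}\,\mathbb Ey_k(i)^2 .$$

By flatness and induction, $|A_k|\le dn^{-1/3}$. QED

We next split $K'$ into a linear part and a remainder. For $t\ne s$ define $Y$ by

$$
K'=\Theta K+Y,\qquad \Theta K(t,s)=\bar r\sum_{j\ge0}r^jK(t-j,s-j).
\tag{7}
$$

The weights of $\Theta$ sum to $\chi<1$. By (6),

$$
Y(t,s)=\sum_{j,j'\ge0}(a\mu)^{j+j'}X^{j'-j}(t-j,s-j'),
\tag{8}
$$

where $X^m(t,s)=\langle e_t,W^me_s\rangle-\mathbf 1_{m=0}\,\bar rK(t,s)$. No term in (8) has both $m=0$ and equal times.

On the diagonal, expanding $|w_t|^2$ gives $Z'(t)=a^2Z'(t-1)+b^2Z(t)+b^2\eta(t)$, that is,

$$
Z'=P_1*(Z+\eta),\qquad b^2\eta(t)=\langle w_t,(D_t^2-1)w_t\rangle+2ab\langle g_t,Wv_{t-1}\rangle .
\tag{9}
$$

For bounded $f$, inserting (6) gives $\langle f,\eta\rangle=N_1+N_2$, with

$$
N_1=\sum_t\Big[b^{-2}f(t)\langle w_t,(D_t^2-1)w_t\rangle+\langle G_t,z_t\rangle\Big],
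\qquad
G_t=\frac{2a}b\sum_{k\ge1}(a\mu)^{k-1}f(t+k)W^{-k}g_{t+k},
$$

$$
N_2=2\sum_{k\ge1}(a\mu)^k\operatorname{tr}(U^\top W^kUS_k),
\qquad
S_k=\sum_tf(t)\,u_{t-k}u_t^\top .
$$

Given $(W,U)$, $N_1$ is a sum of martingale differences, one for each gate, with the gates ordered by time and then by coordinate. Note also that

$$
\operatorname{tr}S_k=\sum_tf(t)K(t,t-k),\qquad
\|S_k\|_F^2=\sum_{t,s}f(t)f(s)K(t,s)K(t-k,s-k).
\tag{10}
$$

Finally, let

$$\bar u_t=\sum_{k\ge0}\lambda^k|u_{t-k}|,\qquad \tilde K(t,s)=\sum_{t'\ne s'}\lambda^{|t-t'|+|s-s'|}|K(t',s')|.$$

**Lemma 2 (Means and moments).** *For $t\ne s$ and $d\ge1$:*

*(a)* $\|Y(t,s)\|_p\lesssim n^{-1/2}\bar u_t\bar u_s$.

*(b)* $\mathbb EY(s+d,s)=(a\mu)^d\,\mathbb E\omega_d\sum_{j\ge0}r^j(\bar rZ+\sigma^2P_1*Z)(s-j)+O\big(n^{-2/3}\tilde K(s+d,s)\big)$.

*(c)* $\mathbb E\eta(t)=2\sum_{k\ge1}(a\mu)^k\,\mathbb E\omega_k\,K(t,t-k)$.

*(d)* $\|\langle f,\eta-\mathbb E\eta\rangle\|_p\lesssim n^{-1/2}\langle f^2,\bar u^4\rangle^{1/2}+\sum_{k\ge1}\lambda^k\big(n^{-1/2}\|S_k\|_F+n^{-1}|\operatorname{tr}S_k|\big)$.

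*Proof.* Conditionally on $W$, for every integer $m$,

$$
\|w_t(i)\|_p+\|(W^mg_t)(i)\|_p+\|(W^mz_t)(i)\|_p\lesssim n^{-1/2}\bar u_t .
\tag{11}
$$

The first two bounds follow from (6), (K2) and Lemma 1(a). The third follows from the first and (K1), because the rows of $W^m$ are unit vectors.

(a) By (8) it suffices to show that

$$
\|X^m(t,s)\|_p\lesssim(1+|m|)\,n^{-1/2}\bar u_t\bar u_s\qquad\text{unless } m=0\text{ and }t=s .
\tag{12}
$$

The products $\langle z_t,W^mg_s\rangle$, and $\langle z_t,W^mz_s\rangle$ for $t>s$, are sums of $n$ martingale differences in the gates of $D_t$. By (11), each difference is $O(n^{-1}\bar u_t\bar u_s)$ in $L^p$, so (K1) gives the required bound. The transposed products are treated identically.

In $\langle z_t,W^mz_t\rangle$ with $m\neq0$, the terms with distinct coordinates sum to $O(n^{-1}\|W^m\|_F\bar u_t^2)=O(n^{-1/2}\bar u_t^2)$. This follows by applying (K1) first in the larger and then in the smaller coordinate. The remaining sum $\sum_i(W^m)_{ii}z_t(i)^2$ is $O(|m|n^{-1/2}\bar u_t^2)$ by (5).

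Lastly, $\langle g_t,W^mg_s\rangle$ equals $K(t,s)$ if $m=0$. Otherwise it is $O(|m|n^{-1/2}|u_t||u_s|)$ by (K2) and (5). This proves (12).

(b) For distinct times, $\mathbb EX^m(t,s)=\mathbf 1_{m\ne0}\,\bar r\,\mathbb E\omega_m\,K(t,s)$. Such terms of (8) contribute $O(n^{-1}\tilde K)$. The terms with equal times have $j=j'+d$ and weight $(a\mu)^dr^{j'}$, and

$$\mathbb EX^{-d}(t,t)=\bar r\,\mathbb E\omega_d\,Z(t)+\sigma^2\,\mathbb E\sum_i(W^d)_{ii}w_t(i)^2 .$$

By (6), (K3) and Lemma 1(c),

$$n\,\mathbb E[w_t(i)^2\mid W]=(P_1*Z)(t)+O\big(n^{-1/3}\tilde K(t,t)\big).$$

Since $|(W^d)_{ii}|\le dn^{-1/3}$, summing over $j'$ gives (b).

(c) This follows from $\mathbb EN_1=0$ and $\mathbb E[U^\top W^kU\mid W]=\omega_kI$.

(d) Apply (K1) and (11) to $N_1$, separately for each $k$ in $G_t$, and use $a^k\bar u_t\le(a/\lambda)^k\bar u_{t+k}$. This gives the first term. For $N_2$, apply (K2) conditionally on $W$, and then (5). QED

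For the next lemma the input is random and independent of the layer. We write $\mathbb E'$ and $\operatorname{Var}'$ for conditioning on it. Call the input *regular* if, in every $L^p$ and uniformly in $t\ne s$,

$$
Z(t)=O(n^{-1}),\qquad Z(t+1)-Z(t)=o(n^{-1}),\qquad K(t,s)=O(n^{-3/2}).
\tag{13}
$$

Random error terms below are understood in the same sense.

**Lemma 3 (Variances).** *Let the input be regular.*

*(a) If $f(t)=f_*((t-t_0)/n)$ with $f_*\in C_c^\infty(\mathbb R)$ fixed, then, uniformly in $t_0$,*

$$
\operatorname{Var}'\langle f,\eta\rangle=\frac{\beta^2}n\langle f^2,Z^2\rangle+\frac4n\sum_{k\ge1}r^k\sum_{t\ne s}f(t)f(s)K(t,s)K(t-k,s-k)+o(n^{-2}).
$$

*(b) For fixed $k\in\mathbb Z$, uniformly in $|t-s|\ge\sqrt n$,*

$$
\mathbb E'[Y(t,s)Y(t-k,s-k)]=\frac{c_k}nZ(t)Z(s)+o(n^{-3}),\qquad c_k=r^{|k|}\Big(1-\frac{\bar r^2}{1-r^2}\Big).
$$

*Proof.* We first record two consequences of (K3).

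*Wick rule.* Each of $w_t(i)$, $(W^mg_t)(i)$ and $G_t(i)$ has the form $A=\sum_s\langle y_s,Uu_s\rangle$. The vectors $y_s$ depend only on $W$ and the gates, and $\||y_s|\|_p\lesssim\lambda^{|t-s|}$ given $W$. Put $[A,A']=n^{-1}\sum_s\langle y_s,y_s'\rangle Z(s)$. Apply (K3) to four such variables, and discard the off-diagonal entries of $K$ using (13). Uniformly in flat $W$,

$$
\mathbb E'[A_1A_2A_3A_4\mid W]=\mathbb E'\big[[A_1,A_2][A_3,A_4]+[A_1,A_3][A_2,A_4]+[A_1,A_4][A_2,A_3]\bigm|W\big]+O(n^{-9/2}).
$$

Up to errors $o(n^{-2})$, the brackets have the following values:

- $[w_t(i),w_t(i)]=Z(t)/n$, by Lemma 1(a,b) and (13);
- $[(W^mg_t)(i),(W^{m'}g_{t'})(i)]=\mathbf 1_{t=t',\,m=m'}Z(t)/n$ for bounded $m,m'$, by flatness;
- $[w_t(i),(W^mg_{t'})(i)]=0$ for $t'>t$, because the two sums involve disjoint times;
- a bracket is zero when its two times are at least $\sqrt n/2$ apart.

*Trace rule.* Let $m,m'\neq0$ and let $S,S'$ depend only on the input. Write $W^m=\omega_mI+\mathring W^m$. In (K3), extended by multilinearity, the pairing that produces $\operatorname{tr}\mathring W^m\operatorname{tr}\mathring W^{m'}$ vanishes. The other two produce $n(\omega_{m\mp m'}-\omega_m\omega_{m'})$. By (5),

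$$
\begin{aligned}
\mathbb E'\big[\operatorname{tr}(U^\top W^mUS)\operatorname{tr}(U^\top W^{m'}US')\big]
={}&\frac{\mathbf 1_{m=m'}\operatorname{tr}(SS'^\top)+\mathbf 1_{m=-m'}\operatorname{tr}(SS')}{n}\\
&+O\Big(\frac{|mm'|}{n^2}\Big)\big(|\operatorname{tr}S\operatorname{tr}S'|+\|S\|_F\|S'\|_F\big).
\end{aligned}
\tag{14}
$$

(a) Since $\mathbb E'[N_1\mid W,U]=0$, the variables $N_1$ and $N_2$ are uncorrelated. Orthogonality of martingale differences gives

$$
\mathbb E'N_1^2=\sum_{t,i}\mathbb E'\Big[b^{-4}(m_4-1)f(t)^2w_t(i)^4+\sigma^2w_t(i)^2G_t(i)^2+Cf(t)w_t(i)^3G_t(i)\Big]
$$

for a constant $C$. By the Wick rule, up to $o(n^{-4})$, the expectations of $w_t(i)^4$, $w_t(i)^2G_t(i)^2$ and $w_t(i)^3G_t(i)$ are respectively

$$\frac{3Z(t)^2}{n^2},\qquad \frac{4\alpha}{1-r}\,\frac{f(t)^2Z(t)^2}{n^2},\qquad 0 .$$

The support of $f$ has $O(n)$ points, and the summands decay exponentially away from it. Hence

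$$
\mathbb E'N_1^2=\Big(\frac{3(m_4-1)}{b^4}+\frac{4\alpha\sigma^2}{1-r}\Big)\frac{\langle f^2,Z^2\rangle}n+o(n^{-2}).
$$

By (10) and (13), $\|S_k\|_F$ and $\operatorname{tr}S_k$ are $O(n^{-1/2})$, uniformly in $k$. So $\mathbb E'N_2=O(n^{-3/2})$, and (14) gives

$$\operatorname{Var}'N_2=\frac4n\sum_{k\ge1}r^k\|S_k\|_F^2+O(n^{-3}).$$

The terms $t=s$ of (10) contribute $\frac{4r}{1-r}\,n^{-1}\langle f^2,Z^2\rangle+o(n^{-2})$. Since $\alpha\sigma^2+r=\alpha(1-r)$, the coefficients of $n^{-1}\langle f^2,Z^2\rangle$ add up to $\beta^2$.

(b) By (12), the series (8) may be truncated at a large fixed order. We claim that, for bounded $m,m',t-t',s-s'$ and $|t-s|\ge\sqrt n-O(1)$,

$$
\mathbb E'[X^m(t,s)X^{m'}(t',s')]=\mathbf 1_{t=t',\,s=s',\,m=m'}\big((1-r)^2-\mathbf 1_{m=0}\bar r^2\big)\frac{Z(t)Z(s)}n+o(n^{-3}).
\tag{15}
$$

Cut the series for $w$ in (6) at $k\le n^{1/4}$. By Lemma 1(a), the error is smaller than any power of $1/n$. Given $(W,U)$, the pairs $(z_t,z_{t'})$ and $(z_s,z_{s'})$ are then independent and centered. The left side of (15) is therefore the expectation of the sum of four terms:

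$$\mathbf 1_{t=t',\,s=s'}\;\sigma^4\sum_{i,i'}(W^m)_{ii'}(W^{m'})_{ii'}\,w_t(i)^2w_s(i')^2,$$

$$\mathbf 1_{t=t'}\;\sigma^2\bar r\sum_iw_t(i)^2\,(W^mg_s)(i)\,(W^{m'}g_{s'})(i),$$

$$\mathbf 1_{s=s'}\;\sigma^2\bar r\sum_iw_s(i)^2\,(W^{-m}g_t)(i)\,(W^{-m'}g_{t'})(i),$$

$$\mathbf 1_{m,m'\ne0}\;\bar r^2\,\langle g_t,W^mg_s\rangle\langle g_{t'},W^{m'}g_{s'}\rangle .$$

Apply the Wick rule to the first three. In the first, the coefficients $(W^m)_{ii'}(W^{m'})_{ii'}$ sum to $n\omega_{m-m'}$, and their absolute values sum to at most $n$. Apply (14) to the fourth, with $S=u_su_t^\top$ and $S'=u_{s'}u_{t'}^\top$.

Up to $o(n^{-3})$, the four results are $\mathbf 1_{t=t',s=s',m=m'}Z(t)Z(s)/n$ multiplied by $\sigma^4$, $\sigma^2\bar r$, $\sigma^2\bar r$ and $\mathbf 1_{m\ne0}\bar r^2$. Since $\sigma^2+\bar r=1-r$, this proves (15).

Inserting (15) in (8) and using (13) gives the coefficient

$$\sum_{j,j'\ge0}r^{|k|+j+j'}\big((1-r)^2-\mathbf 1_{j=j'}\bar r^2\big)=c_k .$$

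QED

## C. Proving the bounds up to depth $n^2$

Let $\bar Y_l$ and $\bar\eta_l$ be the conditional expectations of $Y_l$ and $\eta_l$ given the first $l-1$ layers. Iterating (7) and (9) gives

$$
K_l=\sum_{m=0}^{l-1}\Theta^mY_{l-m}\quad\text{off the diagonal},
\qquad
Z_l=P_l+\sum_{j=1}^lP_{l-j+1}*\eta_j .
\tag{16}
$$

We use the envelope

$$q_l(t)=(l+1)^{-1/2}\Big(1+\frac{|t-\alpha l|}{\sqrt{l+1}}\Big)^{-4}.$$

It satisfies

$$
q_{l'}(t')\lesssim(1+|l-l'|+|t-t'|)^{C}\,q_l(t),
\tag{17}
$$

$$
q_i*q_j\lesssim q_{i+j},\qquad q_i^2*q_j^2\lesssim\big((i+1)^{-1/2}+(j+1)^{-1/2}\big)q_{i+j}^2 .
\tag{18}
$$

The first bound is immediate. For (18), note that $\min(q_i(s),q_j(t-s))\lesssim q_{i+j}(t)$, that $\sum_tq_l(t)\lesssim1$, and that $\sum_tq_l(t)^2\lesssim(l+1)^{-1/2}$.

**Proposition 4.** *For $l\le\tau_0n^2$, $t\ne s$ and bounded deterministic functions $f_j$,*

$$
\|Z_l(t)\|_p\lesssim q_l(t),
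$$

$$
\|K_l(t,s)\|_p+\|Y_l(t,s)\|_p+\sqrt n\,\|\bar Y_l(t,s)\|_p\lesssim n^{-1/2}\sqrt{q_l(t)q_l(s)},
\tag{19}
$$

$$
\Big\|\sum_{j=1}^l\langle f_j,\eta_j\rangle\Big\|_p^2\lesssim\sum_{j=1}^l\Big[\frac{\langle f_j^2,q_j^2\rangle}n+\frac{\langle|f_j|,q_j\rangle^2}{n^2}\Big].
\tag{20}
$$

*Bound (20) also holds with $\eta_j-\bar\eta_j$ in place of $\eta_j$.*

*Proof.* By (K5), there is $H$ with $P_l\le Hq_l/2$ for all $l\ge0$. Put $Q_j=e^{\Lambda j/n^2}q_j$, with $\Lambda\ge1$ to be chosen. We prove $\|Z_l(t)\|_p\le HQ_l(t)$ by induction. This holds for $l=0$. Assume it below $l$. The constants that follow do not depend on $\Lambda$ or $l$.

*Off the diagonal.* For $j\le l$, the input of layer $j$ satisfies $\|\bar u_t^2\|_p\lesssim Q_j(t)$, by (17). Apply Lemma 2(a) conditionally on that input, and then Cauchy–Schwarz. This gives the bound (19) for $Y_j$, with $Q$ in place of $q$.

The operator $\Theta^m$ is $\chi^m$ times an average over a shift, and the shift is a sum of $m$ geometric variables. So the polynomial loss in (17) is summable over $m$, and (16) gives the same bound for $K_j$. Lemma 2(b) and (5) then give it for $\sqrt n\,\bar Y_j$.

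*Centered noise.* By (10) and Minkowski's inequality in $L^{p/2}$, in layer $j$,

$$\big\|\,\|S_k\|_F\big\|_p^2+\|\operatorname{tr}S_k\|_p^2\lesssim k^C\big(\langle f_j^2,Q_j^2\rangle+n^{-1}\langle|f_j|,Q_j\rangle^2\big).$$

Lemma 2(d) and (K1) now give (20) for $\eta_j-\bar\eta_j$, with $Q$ in place of $q$.

*Drift.* By Lemma 2(c) and (16),

$$
\bar\eta_j(t)=2\sum_{k\ge1}(a\mu)^k\,\mathbb E\omega_k\sum_{m=0}^{j-2}(\Theta^mY_{j-1-m})(t,t-k).
\tag{21}
$$

Split $Y=(Y-\bar Y)+\bar Y$. For each fixed $m$, the first part produces martingale differences in $j$. The two parts therefore contribute to $\|\sum_j\langle f_j,\bar\eta_j\rangle\|_p$ at most a constant times

$$
n^{-3/2}\Big(\sum_j\langle|f_j|,Q_j\rangle^2\Big)^{1/2}
\qquad\text{and}\qquad
n^{-2}\sum_j\langle|f_j|,Q_j\rangle ,
\tag{22}
$$

respectively. Since $l\le\tau_0n^2$, Cauchy–Schwarz gives (20) for $\eta_j$, with $Q$ in place of $q$.

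*Closing the induction.* Take $f_j(s)=P_{l-j+1}(t-s)$. By (16) and (18),

$$
\frac{\|Z_l(t)-P_l(t)\|_p^2}{Q_l(t)^2}\lesssim\sum_{j=1}^le^{-2\Lambda(l-j)/n^2}\Big[\frac{(l-j+1)^{-1/2}+j^{-1/2}}n+\frac1{n^2}\Big]\lesssim\Lambda^{-1/2}+n^{-1}.
\tag{23}
$$

For the term $j^{-1/2}$, the last step uses the rearrangement inequality. Choose $\Lambda$ so large that, for large $n$, the left side is at most $H^2/4$. This closes the induction. Finally, $Q_l\le e^{\Lambda\tau_0}q_l$. QED

The first inequality in (23) also gives

$$
\|Z_l(t)-P_l(t)\|_p\lesssim(l/n^2)^{1/4}q_l(t).
\tag{24}
$$

Define $\mathcal Z^n(\tau,x)=nZ_l(t)$ at $\tau=l/n^2$ and $x=(t-\alpha l)/n$, and interpolate linearly.

**Lemma 5 (Continuity).** *For $\tau,\tau'\in[\varepsilon,\tau_0]$,*

$$\|\mathcal Z^n(\tau,x)-\mathcal Z^n(\tau',x')\|_p\le C_{p,\varepsilon}\big(|x-x'|+|\tau-\tau'|^{1/2}\big)^{1/4}.$$

*In particular, the layers with $\varepsilon n^2\le l\le\tau_0n^2$ are regular, uniformly in $l$.*

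*Proof.* It suffices to consider grid points. By (K5), $|P_i(t+1)-P_i(t)|\lesssim i^{-1/2}q_i(t)$. Together with $P_i\lesssim q_i$, this gives

$$|P_i(t+h)-P_i(t)|\lesssim(|h|/\sqrt i)^{1/4}\big(q_i(t)+q_i(t+h)\big).$$

Use these differences as test functions in (20), with $i=l-j+1$. Since $q_l\lesssim1/n$ for $l\ge\varepsilon n^2$, (16) and (18) give

$$
n^2\|Z_l(t+h)-Z_l(t)\|_p^2\lesssim\Big(\frac{|h|}n\Big)^{1/2}+\sum_{j=1}^l\frac{|h|^{1/2}}{i^{1/4}}\Big[\frac{i^{-1/2}+j^{-1/2}}n+\frac1{n^2}\Big]\lesssim\Big(\frac{|h|}n\Big)^{1/2}.
$$

For $l'>l$ write $Z_{l'}=P_{l'-l}*Z_l+\sum_{j=l+1}^{l'}P_{l'-j+1}*\eta_j$. The law $P_{l'-l}$ has mean $\alpha(l'-l)$ and variance $\nu(l'-l)$, so the previous estimate controls the first term. By (20), the second is $O\big(n^{-1}((l'-l)/n^2)^{1/4}\big)$. Regularity now follows from (19). QED

## D. Proving the convergence to the stochastic heat equation

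**Proposition 6.** *If $\alpha$ converges as $n\to\infty$, then $\mathcal Z^n\Rightarrow\mathcal Z$ locally uniformly on $(0,\infty)\times\mathbb R$.*

*Proof.* We work on $(0,\tau_0]$, with $\tau_0$ arbitrary. Lemma 5 and Kolmogorov's criterion give tightness. By Proposition 4, any subsequential limit $\mathcal Z$ satisfies

$$
\|\mathcal Z(\tau,x)\|_p\lesssim\tau^{-1/2}(1+|x|/\sqrt\tau)^{-4}.
\tag{25}
$$

Fix $f\in C_c^\infty(\mathbb R)$. Put $f_j(t)=f((t-\alpha j)/n)$, and define $f_j''$ in the same way from $f''$. Taylor's formula gives

$$\sum_kP_1(k)f_j(t+k)=f_{j-1}(t)+\frac\nu{2n^2}f_{j-1}''(t)+O(n^{-3}),$$

and the left side also equals $f_j(t)+O(1/n)$. Summing (9) by parts, and bounding the errors by Proposition 4, we get

$$
\langle f_l,Z_l\rangle=f(0)+\frac\nu{2n^2}\sum_{j<l}\langle f_j'',Z_j\rangle+\sum_{j\le l}\langle f_j,\bar\eta_j\rangle+M_l+o(1).
\tag{26}
$$

Here $M_l=\sum_{j\le l}\langle f_j,\eta_j-\bar\eta_j\rangle$ is a martingale, bounded in every $L^p$.

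By (20) and (22), the layers $j\le\varepsilon n^2$ contribute $O(\varepsilon)+o(1)$ to the drift and $O(\sqrt\varepsilon)$ to the expected quadratic variation of $M$. We will let $\varepsilon\to0$, so it suffices to compute with regular layers. For those, Lemma 5 shows that a bounded shift in $j$ or $t$ changes $Z_j(t)$ by $o(1/n)$.

*Step 1: the drift.* By (22), the part of (21) coming from $Y-\bar Y$ contributes $O(n^{-1/2})$ to (26). For fixed $k\ge1$, Lemma 2(b), (5) and $\bar r+\sigma^2=1-r$ give

$$\bar Y_j(t,t-k)=n^{-1}(a\mu)^k\,\mathbf 1_{k\text{ even}}\,Z_j(t)+o(n^{-2}).$$

By (19), the series in (21) are dominated. The part of $\bar\eta_j(t)$ coming from $\bar Y$ is therefore

$$\frac{2}{n^2(1-\chi)}\sum_{k\ge2\text{ even}}r^k\,Z_j(t)+o(n^{-3})=\frac\gamma{n^2}Z_j(t)+o(n^{-3}).$$

*Step 2: the quadratic variation.* We sum Lemma 3(a) over the layers. Its first term already has the desired form. In its second term, expand both factors of

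$$K_{j-1}(t,s)\,K_{j-1}(t-k,s-k)$$

by (16). Write $\vartheta^m_i$ for the weight that $\Theta^m$ gives to the shift $i$.

Each $Y$ is $O(n^{-3/2})$ in every $L^p$. There are $O(n^2)$ layers and $O(n^2)$ pairs $(t,s)$, and there is a prefactor $4/n$. So each choice of $(k,m,m',i,i')$ contributes $O(r^k\vartheta^m_i\vartheta^{m'}_{i'})$ in total. These bounds are summable, and we may take the limit with these five indices fixed.

Since $\bar Y=O(n^{-2})$, replacing $Y$ by $Y^\circ=Y-\bar Y$ costs $O(n^{-1/2})$. We are left with the sum over $j$ of

$$
\Xi_j=\frac4n\sum_{t\ne s}f_j(t)f_j(s)\,Y^\circ_{j-1-m}(t-i,s-i)\,Y^\circ_{j-1-m'}(t-k-i',s-k-i'),
$$

where $\|\Xi_j\|_2=O(n^{-2})$.

If $m\ne m'$, the $\Xi_j$ are martingale differences, so their sum is $O(1/n)$ in $L^2$.

If $m=m'$, the same argument lets us replace $\Xi_j$ by its conditional expectation given the first $j-2-m$ layers. The pairs with $|t-s|<\sqrt n$ contribute $O(n^{-5/2})$ to it. By Lemma 3(b), it equals

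$$4n^{-2}c_{k+i'-i}\,\langle f_j,Z_j\rangle^2+o(n^{-2}).$$

The total coefficient of $n^{-2}\langle f_j,Z_j\rangle^2$ is thus

$$4\sum_{k\ge1}r^k\sum_{m\ge0}\sum_{i,i'}\vartheta_i^m\vartheta_{i'}^m\,c_{k+i'-i}.$$

The Fourier transform of $(c_k)$ is $(1-r^2-\bar r^2)/|1-re^{i\varphi}|^2$. That of $\vartheta^m$ has squared modulus $(\bar r^2/|1-re^{i\varphi}|^2)^m$. Summing the geometric series in $m$ shows that the sum over $m,i,i'$ is $C_k$ from (2). The total coefficient is therefore $\kappa^2$.

*Step 3: identification.* The $L^p$ bounds let us pass to the limit in the martingale properties of $M$ and of $M^2$ minus its compensator. With $\langle\cdot,\cdot\rangle$ now the inner product of $L^2(\mathbb R)$,

$$M_\tau(f)=\langle f,\mathcal Z_\tau\rangle-f(0)-\int_0^\tau\big\langle\tfrac\nu2f''+\gamma f,\mathcal Z_s\big\rangle\,ds$$

is a continuous square integrable martingale with quadratic variation

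$$\int_0^\tau\big(\beta^2\langle f^2,\mathcal Z_s^2\rangle+\kappa^2\langle f,\mathcal Z_s\rangle^2\big)\,ds .$$

It starts from zero, because $\mathbb EM_\tau(f)^2\lesssim\sqrt\tau$.

This quadratic variation is $\int_0^\tau|\Phi_s^*f|^2ds$, where $\Phi_s(h,c)=(\beta h+\kappa c)\mathcal Z_s$. The operator $\Phi_s:L^2(\mathbb R)\oplus\mathbb R\to H^{-2}(\mathbb R)$ has Hilbert–Schmidt norm at most $C\|\mathcal Z_s\|_{L^2(\mathbb R)}$. By (25), $\mathbb E\|\mathcal Z_s\|^2_{L^2(\mathbb R)}\lesssim s^{-1/2}$. Hence (K6) applies, and $\mathcal Z$ is a mild solution of (3) on an extension of the probability space.

For two mild solutions with the same noise and this moment bound, let $\psi(\tau)$ be their expected squared distance in $L^2(\mathbb R)$. The Itô isometry gives $\psi(\tau)\lesssim\int_0^\tau(\tau-s)^{-1/2}\psi(s)\,ds$, so $\psi=0$. By Itô's product rule and scaling, the unique solution is

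$$
\mathcal Z(\tau,x)=e^{\kappa B_\tau+(\gamma-\kappa^2/2)\tau}\;\frac{\beta^2}\nu\,\mathcal Z_0\Big(\frac{\beta^4\tau}\nu,\frac{\beta^2x}\nu\Big),
\tag{27}
$$

with $\mathcal Z_0$ independent of $B$. QED

**Proof of Theorem 1.** Use (4) with $l=\Delta l+1$ and the parameter $\alpha_n=\Delta t/l$. Then $R=Z_l(\Delta t)/P_l(\Delta t)$, and the site $\Delta t$ corresponds to $x=0$. At that site $P_l\gtrsim q_l$, by (K5).

If $\tau=0$, (24) gives $R\to1$ in probability. If $\tau>0$, then $\alpha_n\to\alpha$, and Proposition 6 with (K5) gives $R\Rightarrow\sqrt{2\pi\nu\tau}\,\mathcal Z(\tau,0)$. By (27), this is $e^{\mathcal R_\tau}$. QED

**Proof of Theorem 2.** Here $a=\rho_{time}$, so (4) reads

$$Z_{\Delta l+1}(\Delta t)=(1-\rho_{time}^2)\,\Gamma^{-\Delta l}\,|\delta[\Delta t,\Delta l]|^2 .$$

Part (a) is therefore Proposition 6.

The left side of (b) equals $|\sum_{t\le T-L}v_{t,L}|^2$. Let $V_l=\sum_tv_{t,l}$ and $\mathcal E_l=\sum_tZ_l(t)$. Since $T-L\ge(\alpha+\varepsilon)L$ for some $\varepsilon>0$, the terms of $V_L$ with $t>T-L$ have total $L^2$ norm at most

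$$C\sum_{t>T-L}q_L(t)^{1/2}=O(L^{-1/4}).$$

If $\tau>0$, Proposition 6 and the envelope $q_L$ give $\mathcal E_L\Rightarrow\int\mathcal Z(\tau,x)\,dx$. If $\tau=0$, (24) gives $\mathcal E_L\to1$. It remains to show that $|V_L|^2-\mathcal E_L\to0$.

In the notation of one layer, put $z=\sum_tz_t$ and $e=z+b\mu UV$. Summing (6) over $t$ gives $V'=(I-a\mu W)^{-1}e$. Hence

$$|V'|^2=\frac1{1-r}\sum_{m\in\mathbb Z}(a\mu)^{|m|}\langle e,W^me\rangle .$$

We estimate in $L^2$, given the input, using (11) and $\sum_t\bar u_t^2\lesssim\mathcal E$. Two applications of (K1) give

$$\langle z,W^mz\rangle=\sum_{t,i}(W^m)_{ii}\,z_t(i)^2+O(n^{-1/2}\mathcal E).$$

For $m\ne0$ the sum is $O(|m|n^{-1/2}\mathcal E)$, by (5). For $m=0$ it is $\sigma^2\mathcal E'+O(n^{-1/2}\mathcal E)$, by (K1), because $(D-\mu)^2-\sigma^2D^2$ is centered. By (K1), (K2) and (5), we also have

$$\langle z,W^mUV\rangle=O(n^{-1/2}\mathcal E^{1/2}|V|),\qquad\langle UV,W^mUV\rangle=\big(\mathbf 1_{m=0}+O(|m|n^{-1/2})\big)|V|^2 .$$

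Adding these estimates,

$$|V'|^2=\chi|V|^2+(1-\chi)\mathcal E'+O\big(n^{-1/2}(\mathcal E+|V|^2)\big).$$

By (20), $\|\mathcal E_l-\mathcal E_{l-1}\|_2=\|\langle1,\eta_l\rangle\|_2\lesssim n^{-1/2}$. So $d_l=\||V_l|^2-\mathcal E_l\|_2$ satisfies $d_0=0$ and

$$d_l\le(\chi+Cn^{-1/2})\,d_{l-1}+Cn^{-1/2}.$$

Since $\chi<1$, it follows that $d_L=O(n^{-1/2})$. QED

**Proof of Corollary 1.** If the first claim failed, it would fail along a sequence with $C,n\to\infty$. Along a subsequence, $\Delta l/n^2$ and $\Delta t/\Delta l$ converge. Then $\log R$ has a finite limit in law by Theorem 1, a contradiction.

The limit in Theorem 2(b) is almost surely positive and finite. So the update is bounded away from $0$ and $\infty$ in probability exactly when $(L-1)\log\Gamma$ is bounded. This is the stated condition. QED

**Proof of Corollary 2.** The two limits follow from the definition of $\mathcal R_\tau$ and (K6), since $\tau^{1/3}=o(\sqrt\tau)$. In both cases the scale diverges and the limit law is continuous. Hence the largest probability that $\mathcal R_\tau$ gives to an interval of fixed length tends to zero.

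By (4), the law of $R$ does not depend on the radii, and $\log|\delta[\Delta t,\Delta l]|^2$ is $\log R$ plus a deterministic number. The last claim now follows from Theorem 1 and the portmanteau theorem. QED

## E. Known results used in this work

**(K1) Burkholder's inequality [15].** For martingale differences $X_i$ and $p\ge2$, $\|\sum_iX_i\|_p^2\le C_p\sum_i\|X_i\|_p^2$.

**(K2) Concentration of Haar measure [16, Ch. 5].** On each component of $O(n)$, a function that is $1$-Lipschitz in the Frobenius norm is within $C_pn^{-1/2}$ of its mean in $L^p$. For $n\ge3$, on each component, $\mathbb EU=0$ and $\mathbb EU^\top XU=n^{-1}(\operatorname{tr}X)I$. Hence, for deterministic $x,u,X,S$,

$$\|\langle x,Uu\rangle\|_p\le C_pn^{-1/2}|x||u|,$$

$$\|\operatorname{tr}(U^\top XUS)-n^{-1}\operatorname{tr}X\operatorname{tr}S\|_p\le C_pn^{-1/2}\|X\|_{op}\|S\|_F .$$

**(K3) Weingarten formulas [17].** We have $\mathbb E\langle x_1,Uu_1\rangle\langle x_2,Uu_2\rangle=\langle x_1,x_2\rangle\langle u_1,u_2\rangle/n$. With $\pi,\pi'$ ranging over the three pairings of $\{1,2,3,4\}$,

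$$\mathbb E\prod_{i=1}^4\langle x_i,Uu_i\rangle=\sum_{\pi,\pi'}\frac{(n+2)\mathbf 1_{\pi=\pi'}-1}{n(n-1)(n+2)}\prod_{\{i,j\}\in\pi}\langle x_i,x_j\rangle\prod_{\{i,j\}\in\pi'}\langle u_i,u_j\rangle .$$

**(K4) Traces of powers [18].** Let $W$ be Haar on $O(n)$, let $N$ be standard normal, and let $k,p$ be positive integers with $2kp\le n$. Then

$$\mathbb E(\operatorname{tr}W^k)^p=\mathbb E(\sqrt k\,N+\mathbf 1_{k\text{ even}})^p.$$

For $2kp>n$ we use $|\operatorname{tr}W^k|\le n<2kp$.

**(K5) Local limit theorem [19, Ch. VII].** For $l\ge1$,

$$P_l(t)=(2\pi\nu l)^{-1/2}e^{-(t-\alpha l)^2/(2\nu l)}+O\big(l^{-1/2}q_l(t)\big).$$

For this negative binomial law the estimate also follows from Stirling's formula, uniformly for $\alpha$ in a compact subset of $(0,\infty)$.

**(K6) The stochastic heat equation.** A continuous square integrable martingale in a Hilbert space, with quadratic variation $\int\Phi_s\Phi_s^*\,ds$ and $\Phi$ predictable and Hilbert–Schmidt, is the stochastic integral of $\Phi$ against a cylindrical Wiener process on an extended probability space [20, Sec. 8.2]. A solution in the sense of test functions of the resulting linear equation is a mild solution [20, Ch. 6].

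The solution $\mathcal Z_0$ exists, is continuous for positive times, and on bounded time intervals has $L^2$ norm at most a constant times the heat kernel. The variable $\mathcal F(s)$ is almost surely finite, and by [10, Cor. 1.3],

$$\frac{\mathcal F(s)+s/24}{(s/2)^{1/3}}\Rightarrow\mathrm{TW}_{\rm GUE}\qquad(s\to\infty).$$
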